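# Prices Can Be Stable without a Buy Box: Pure Equilibria with Three or More Sellers

Claude

*Autonomous unpublished manuscript*

## Abstract

When identical sellers post visible prices and a buyer pays to inspect each product, undercutting is widely believed to rule out pure equilibria. Friedler, Fu, Karlin and Tang use this instability to motivate the Amazon Buy Box. They prove it for symmetric price profiles, and for two sellers with i.i.d. values in $[V,V+1]$, $V\ge2$. We show that their two-seller theorem fails for every larger number of sellers. For each $m\ge3$ and $V\ge2$, we construct a smooth value distribution under which $m$ sellers, none of them prominent, have a strict pure equilibrium at every sufficiently small inspection cost. The distribution can be taken arbitrarily close in total variation to any given log-concave distribution on $[V,V+1]$. We also prove two limits on such examples, at non-degenerate positive inspection costs. A log-concave density admits no pure equilibrium for any $m\ge2$, and for any continuous distribution a pure equilibrium requires the cost to be $O(1/\sqrt m)$.

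## 1 Introduction

On a retail platform, a buyer sees prices at a glance but needs time to learn how well each offer suits her. If the offers look alike beforehand, she examines the cheapest first and stops once she is satisfied. A seller who is tied with a rival therefore gains a jump in demand from an arbitrarily small price cut. The usual conclusion is that such a market has no stable prices, meaning no pure Nash equilibrium.

Friedler, Fu, Karlin and Tang (2025) build on this conclusion. They call the market in which all sellers have the same inspection cost the *plain presentation*, and they show that a platform can obtain stable prices by making one seller prominent, as the Buy Box does. The undercutting argument, however, only excludes profiles with ties. Friedler et al. exclude the remaining profiles for two sellers, when values lie in $[V,V+1]$ with $V\ge2$ (their Theorem 1). For more sellers they exclude symmetric profiles (their Proposition 2).

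We ask how far their two-seller theorem extends. Can three or more identical sellers settle on different prices, with no help from the platform?

**Our Contributions.** They can. For every $m\ge3$ and $V\ge2$, we construct a smooth value distribution for which the plain presentation has a strict pure equilibrium at all sufficiently small inspection costs (Theorem 1). The conclusion survives small perturbations of the density in the $C^1$ norm. It also holds under the Lowest Price First mechanism, which Friedler et al. show to be unstable with two sellers.

We then prove the customary conclusion under a standard regularity assumption. With a log-concave density and a non-degenerate positive inspection cost, there is no pure equilibrium for any $m\ge2$ and any $V>0$ (Theorem 2). This assumption cannot be relaxed to closeness in total variation, since our examples come arbitrarily close to every log-concave distribution, including the uniform one.

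Without regularity, instability still holds in large markets. Let $q\in(0,1)$ be the probability that a value exceeds the buyer's reservation value. A pure equilibrium requires $(m-1)q^2\le\frac12\ln 2$ (Theorem 3). The inspection costs in Theorem 1 must therefore shrink as $m$ grows.

Finally, an explicit example shows that two sellers can have a pure equilibrium when $V$ is small (Proposition 1). Thus neither hypothesis of the two-seller theorem can be dropped.

### Related Works

The closest work is Friedler et al. (2025), whose model we use. Their two-seller proof adapts an argument of Armstrong and Zhou (2022). Our examples do not contradict their formal non-existence results, only the broader reading that equal inspection costs always prevent stable prices.

The lack of pure equilibria under visible prices is a recurring theme in consumer search; see Armstrong (2017) and, for a recent statement, Zhang (2026, footnote 5). Authors have responded by changing the model. Armstrong and Zhou (2011) use negatively correlated values. Choi, Dai and Kim (2018) and Haan, Moraga-González and Petrikaitė (2018) give the buyer information about her values before she searches. Ding and Zhang (2018) study mixed equilibria with all-or-nothing matches. We know of no earlier pure equilibrium in the unmodified model with continuous i.i.d. values and a non-degenerate positive cost.

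At zero inspection cost the model is that of Perloff and Salop (1985), who exclude asymmetric equilibria for two firms when the buyer always buys. As a by-product, Theorem 1 gives equilibria of their model in which $m\ge3$ identical firms charge $m$ different prices. In that model, log-concavity yields existence (Caplin and Nalebuff, 1991) and uniqueness (Quint, 2014). We borrow the use of Prékopa's theorem from the former and the idea of log-supermodular demand from the latter. Quint's result does not apply once inspection is costly, because the relevant distribution has an atom, as Chen, Huang and Lian (2025) point out. Our proof of Theorem 2 corrects for this atom.

### Organization

Section 2 sets up the model. Section 3 constructs the equilibria, and Section 4 gives the two non-existence theorems. Proofs omitted from these sections are given in full in the appendix.

## 2 Model and Preliminaries

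A unit-demand buyer faces $m\ge2$ sellers. Her values $v_1,\dots,v_m$ are i.i.d. from a continuous distribution $F$ with all its mass in $[V,V+1]$, where $V>0$.

**Order of Actions.** The sellers simultaneously post prices $p_i\ge0$. The buyer sees all prices and searches optimally with free recall. She must inspect a seller, which reveals her value for that seller, before buying from them. She may also leave with nothing.

In the *plain presentation*, every inspection costs $c$. Under the *Lowest Price First* (LPF) mechanism, one cheapest seller, chosen uniformly, is prominent and costs nothing to inspect.

**Optimal Sequential Search.** For $c>0$, let the reservation value $\theta$ solve $\mathbf E[(v-\theta)^+]=c$. For $c=0$, put $\theta=V+1$. Write $q=1-F(\theta)$. Let $w_i=v_i$ if seller $i$ is prominent and $w_i=\min(v_i,\theta)$ otherwise, and put $\kappa_i=w_i-p_i$. The optimal policy of Weitzman (1979) has the following description.

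**Lemma 1** (Kleinberg, Waggoner and Weyl, 2016)**.** *The buyer makes a purchase if $\max_i\kappa_i>0$ and makes none if $\max_i\kappa_i<0$. Any purchase is from a seller that maximizes $\kappa_i$.*

Our results hold however the buyer breaks ties.

**Assumption of Non-degeneracy.** A cost $c>0$ is *non-degenerate* if $0<F(\theta)<1$. When $V$ is the bottom of the support, this is the condition $c<\mathbf E[v]-V$ of Friedler et al.

**Equilibria.** Let $D_i(\mathbf p)$ be the probability that seller $i$ sells, and let $R_i(\mathbf p)=p_iD_i(\mathbf p)$ be their revenue. A profile is a *pure equilibrium* if each $p_i$ maximizes $R_i(\cdot,\mathbf p_{-i})$. It is *strict* if each maximizer is unique.

**Distributions.** We call $F$ *smooth* if its density $f$ is $C^\infty$ on the whole real line, and *log-concave* if it has a log-concave density. We use the theorem of Prékopa (1973) that integrating out some variables of a log-concave function leaves a log-concave function. In particular, convolutions of log-concave densities are log-concave, and so are their distribution functions.

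## 3 Existence of Pure Equilibria in Plain Presentations

For a distribution with bounded density, the symmetric price of Perloff and Salop is
$$t(F)=\frac1{m\,b(F)},\qquad\text{where } b(F)=(m-1)\int f^2F^{m-2}.$$
By Cauchy–Schwarz on the unit interval $[V,V+1]$, we have $\int f^2F^{m-2}\ge(2/m)^2$. Hence $t(F)\le\frac12$.

**Theorem 1.** *Let $m\ge3$, $V\ge2$ and $\delta>0$, and let $F_0$ be a log-concave distribution on $[V,V+1]$. There are $c_0>0$ and a smooth distribution $F$ on $[V,V+1]$, with density positive on $(V,V+1)$, such that:*

*(a) $F$ is within $\delta$ of $F_0$ in total variation.*

*(b) For every $c\in[0,c_0)$, the plain presentation has a strict pure equilibrium whose $m$ prices are distinct and within $\delta$ of $t(F_0)$. So does the LPF mechanism.*

*(c) Statement (b) also holds for every smooth distribution on $[V,V+1]$ whose density is close enough to that of $F$ in the $C^1$ norm.*

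The jumps in demand occur only at ties, and they are small when $c$ is small. We therefore look for a robust equilibrium of the market with $c=0$ in which no two prices are equal. In such an equilibrium, moving to a rival's price loses more than a small jump can repay. The main work is to make identical sellers choose $m$ different prices.

### 3.1 The Frictionless Market

Assume $V\ge2$ and let $F$ be smooth. Our equilibria will lie in $(0,1)^m$. A deviation to a price above $2$ then sells nothing, so it suffices to consider profiles in $[0,2]^m$. At these profiles the buyer almost surely buys, and at $c=0$ the demand is
$$D_i^F(\mathbf p)=\int f(z+p_i)\prod_{j\ne i}F(z+p_j)\,dz.\tag{1}$$
Write $R_i^F=p_iD_i^F$, and let $\Phi_i^F=\partial R_i^F/\partial p_i$ be the marginal revenue.

**Definition 1.** Given revenue functions $R_1,\dots,R_m$ on $[0,2]^m$, a profile $\mathbf p\in(0,1)^m$ is a *sharp equilibrium* if, for each $i$:

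- $p_i$ is the unique maximizer of $R_i(\cdot,\mathbf p_{-i})$ on $[0,2]$;
- $R_i$ is $C^2$ near $\mathbf p$, and $\partial^2R_i/\partial p_i^2<0$ at $\mathbf p$.

It is a *regular equilibrium* if, in addition, the map $(\partial R_i/\partial p_i)_{i\le m}$ has an invertible Jacobian at $\mathbf p$.

The following perturbation lemma is standard.

**Lemma 2.** *Let $\mathbf p^*$ be a sharp equilibrium of $R^F$. Let revenue functions $R^n$ converge to $R^F$ uniformly on $[0,2]^m$, and in $C^2$ on a neighborhood of $\mathbf p^*$.*

*(a) If $\mathbf p^n\to\mathbf p^*$ and $\mathbf p^n$ satisfies the first-order conditions of $R^n$, then $\mathbf p^n$ is a sharp equilibrium of $R^n$ for large $n$.*

*(b) If $\mathbf p^*$ is regular, then for large $n$ there are regular equilibria $\mathbf p^n$ of $R^n$ with $\mathbf p^n\to\mathbf p^*$.*

A seller who charges $x$ more than the common price of all rivals has demand
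$$\mathcal D(x)=\int(1-F(z+x))\,dF^{m-1}(z).$$
With $b=b(F)$ and $t=t(F)$, we have $\mathcal D(0)=1/m$ and $\mathcal D'(0)=-b$. Differentiating again, and integrating by parts at $x=0$, gives
$$\mathcal D''(x)=-\int f'(z+x)\,dF^{m-1}(z),\qquad \mathcal D''(0)=\binom{m-1}2\int f^3F^{m-3}\quad(m\ge3).\tag{2}$$
Define the *curvature* of demand as
$$\rho(F)=\frac{\mathcal D(0)\,\mathcal D''(0)}{\mathcal D'(0)^2}=\frac{t\,\mathcal D''(0)}b.$$

One value of the curvature is special. Let $\mathbf 1=(1,\dots,1)$. At $t\mathbf 1$, each diagonal entry of the Jacobian of $\Phi^F$ is $-2b+t\mathcal D''(0)=b(\rho-2)$. Each row sums to $-b$, because $\Phi_i^F(s\mathbf 1)=1/m-bs$. The off-diagonal entries are equal by symmetry. So if $\rho=2-1/m$, every entry equals $-b/m$, and
$$\Phi_i^F(t\mathbf 1+\mathbf y)=-\frac bm\sum_jy_j+O(|\mathbf y|^2).\tag{3}$$
To first order, marginal revenue then depends only on the average price. Every nearby profile with average $t$ is almost an equilibrium.

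### 3.2 The Construction

The first step reaches the special curvature without creating a profitable deviation.

**Lemma 3.** *Let $m\ge3$, let $F_0$ be log-concave, and let $\delta>0$. There is a smooth $F$ within $\delta$ of $F_0$ in total variation such that $|t(F)-t(F_0)|<\delta$, $\rho(F)=2-1/m$, and $t(F)\mathbf 1$ is a sharp equilibrium of $R^F$.*

The proof adds a light, narrow spike below the bulk of $F_0$. The spike changes $\mathcal D''$ but barely changes $\mathcal D$ or $\mathcal D'$. It is shaped like a decreasing triangle, so that its effect on $\mathcal D''$ is nearly maximal at $x=0$. This step is impossible with two sellers, for whom $\mathcal D''(0)=-\int f'f=0$.

The second step turns one of the approximate equilibria in (3) into an exact one.

**Lemma 4.** *Let $m\ge3$. Suppose $F$ is smooth, $\rho(F)=2-1/m$, and $t(F)\mathbf 1$ is a sharp equilibrium of $R^F$. For small $\varepsilon>0$ there are smooth $F_\varepsilon$ and regular equilibria $\mathbf p^\varepsilon$ of $R^{F_\varepsilon}$ with $m$ distinct prices. As $\varepsilon\to0$, $F_\varepsilon\to F$ in total variation and $\mathbf p^\varepsilon\to t(F)\mathbf 1$.*

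Here we add a ripple of width $O(\varepsilon)$ to the density. Its autocorrelation controls the density of buyers who are indifferent between two sellers with a price gap of order $\varepsilon$. The ripple moves marginal revenues on the scale $\varepsilon^{3/2}$, which dominates the error term in (3). It moves second derivatives by only $O(\varepsilon^{1/2})$, so revenues stay locally concave.

The third step restores the inspection cost.

**Lemma 5.** *Let $F$ be smooth with density $f$ positive on $(V,V+1)$, and let $\mathbf p^*$ be a regular equilibrium of $R^F$ with distinct prices. Let $F_n$ be smooth with $f_n\to f$ in $C^1$, and let $0\le c_n\to0$. For large $n$, the plain presentation with distribution $F_n$ and cost $c_n$ has a strict pure equilibrium, and these equilibria converge to $\mathbf p^*$. The same holds under LPF.*

*Proof of Theorem 1.* Apply Lemma 3 and then Lemma 4. Mix the resulting density with a small amount of a smooth density that is positive exactly on $(V,V+1)$. By Lemma 2(b), the mixture $F$ still has a regular equilibrium with distinct prices. Each step changes the distribution and the prices by as little as we wish, so we may keep both total changes below $\delta/2$. This gives (a). If (b) and (c) held for no $c_0>0$ and no $C^1$ neighborhood of $f$, we would obtain a sequence $(F_n,c_n)$ contradicting Lemma 5. ∎

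### 3.3 Two Sellers

When $V$ is small, a simpler source of stability is available. One seller serves the mass market, and the other serves a small group of buyers with high values.

**Proposition 1.** *For $m=2$ and $V=4/141$, there are a continuous distribution on $[V,V+1]$ and an interval of non-degenerate costs for which the plain presentation has a pure equilibrium.*

## 4 Non-Existence under Log-Concavity and in Large Markets

In this section $m\ge2$ and $V>0$ are arbitrary. We first record what undercutting does prove.

**Lemma 6.** *Let $\mathbf p$ be a pure equilibrium of the plain presentation at a non-degenerate cost, and let $M_i=\max(0,\max_{j\ne i}\kappa_j)$. All revenues are positive, and the prices are distinct and lie in $(0,\theta]$. Moreover,*
$$R_i(\mathbf p)\ge p\Pr[w_i-p\ge M_i]\quad\text{for all }p>0,\text{ with equality at }p=p_i.\tag{4}$$

Inequality (4) lets a seller copy a rival's price and win all ties. The next two theorems are proved with such deviations.

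**Theorem 2.** *If $F$ has a log-concave density, the plain presentation has no pure equilibrium at any non-degenerate cost.*

The proof shows that one of the two cheapest sellers gains by moving just below the other's price.

**Theorem 3.** *Let $F$ be any continuous distribution on $[V,V+1]$. If the plain presentation has a pure equilibrium at a non-degenerate cost $c$, then*
$$c\le q\le\sqrt{\frac{\ln2}{2(m-1)}}.$$

The reason is that revenue falls by a factor of at least $e^{2q^2}$ from each seller to the next more expensive one. Yet the most expensive seller can secure half the revenue of the cheapest.

## 5 Conclusion

Undercutting forces equilibrium prices to differ, but it does not prevent them from existing. At non-degenerate costs, the plain presentation is unstable if values are log-concave or if the market is large relative to $1/q^2$. For every $m\ge3$, however, some distributions arbitrarily close to the uniform one make it stable at all small costs.

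Our construction does not give an explicit $c_0$, and we do not claim that the rate in Theorem 3 is optimal. Stability here means equilibrium, and we make no claim about the convergence of repricing dynamics. We leave open whether a unimodal density can support a pure equilibrium at a non-degenerate cost when $V\ge2$.

## A Omitted Proofs from Section 3

We use the following form of the inverse function theorem.

**Fact.** Suppose $\Psi_n\to\Psi$ in $C^1$ near a zero $x^*$ of $\Psi$ at which the Jacobian $J$ is invertible. Then for large $n$, $\Psi_n$ has a zero $x_n$ with invertible Jacobian, and $x_n\to x^*$.

Indeed, on any sufficiently small closed ball about $x^*$, the map $x\mapsto x-J^{-1}\Psi_n(x)$ is a contraction of the ball into itself for large $n$.

### Proof of Lemma 2

(a) Choose a closed cube of radius $r$ about $\mathbf p^*$ on which the convergence is in $C^2$ and each $\partial^2R_i^F/\partial p_i^2$ is negative. For large $n$, each $\partial^2R_i^n/\partial p_i^2$ is negative there too. So $p_i^n$ is the unique best response among prices within $r$ of $p_i^*$.

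By compactness, there is $\gamma>0$ with $R_i^F(p,\mathbf p_{-i}^*)\le R_i^F(\mathbf p^*)-\gamma$ whenever $p\in[0,2]$ and $|p-p_i^*|\ge r$. Since $R^n\to R^F$ uniformly and $R^F$ is uniformly continuous, these prices are strictly worse than $p_i^n$ for large $n$.

(b) Apply the Fact to the marginal revenues, and then use (a). ∎

### Proof of Lemma 3

Write $\rho^*=2-1/m$. A subscript $0$ marks quantities computed for $F_0$.

**The base distribution.** Contract $F_0$ slightly toward $V+\frac12$, and convolve it with a narrow smooth log-concave bump, such as a rescaling of $e^{-1/(1-x^2)}$ on $(-1,1)$. Log-concave densities are bounded, so the resulting densities are uniformly bounded. They converge to $f_0$ in $L^1$, and hence their symmetric prices converge to $t_0$. We may therefore assume that $F_0$ is smooth, log-concave, and supported in a compact subinterval of $(V,V+1)$.

By Prékopa's theorem, $\mathcal D_0(x)=\Pr[v_1-x\ge v_j\text{ for all }j\ge2]$ is log-concave. Thus $\log(p\,\mathcal D_0(p-t_0))$ has second derivative at most $-1/p^2$ on the interval where it is finite. Its first derivative vanishes at $t_0$, so $t_0\mathbf 1$ is a sharp equilibrium. Log-concavity also gives $\rho_0\le1$, and (2) gives $\rho_0>0$.

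**The spike.** We claim that some distribution $S$ with a smooth, compactly supported density $s$ has a demand function $\mathcal D_S$ satisfying
$$\mathcal D_S''(x)\le2\ \text{ for all }x,\qquad \mathcal D_S''(0)\ge\rho^*.\tag{5}$$
Let $s$ be a mollification of the density $\hat s(y)=2(1-y)$ on $[0,1]$. The only jump of $\hat s$ is upward, so $s'\ge-2$ everywhere. The first formula in (2) then gives the upper bound. The distribution function $\hat S$ of $\hat s$ satisfies $\hat s^2=4(1-\hat S)$ on $[0,1]$. As the mollifier narrows, the second formula in (2) and bounded convergence give
$$\mathcal D_S''(0)\to\binom{m-1}2\int_0^14(1-y)y^{m-3}\,dy=2.$$
A narrow enough mollifier therefore gives (5).

**The mixture.** Fix a point $v_0>V$ strictly below the support of $F_0$. For small $\omega>0$ and $K\in[0,b_0/t_0]$, let
$$F(v)=(1-\mu)F_0(v)+\mu\,S\!\left(\frac{v-v_0}\omega\right),\qquad\mu=(K\omega^2)^{1/m}.$$
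There is $x_0\in(0,t_0/2)$ that is smaller than the gap between the two components for all small $\omega$. When $|x|\le x_0$, a seller whose value comes from $F_0$ beats every seller whose value comes from the spike. Conditioning on the components gives
$$\mathcal D(x)=\mu^m\mathcal D_S(x/\omega)+\sum_{k=0}^{m-1}\binom{m-1}k(1-\mu)^{k+1}\mu^{m-1-k}\int f_0(z+x)F_0(z)^k\,dz.$$
The sum differs from $\mathcal D_0$ by $O(\mu)$ in $C^2$. So as $\omega\to0$, uniformly in $K$ and in $|x|\le x_0$,
$$\mathcal D'(x)=\mathcal D_0'(x)+o(1),\qquad\mathcal D''(x)=\mathcal D_0''(x)+K\mathcal D_S''(x/\omega)+o(1).\tag{6}$$
In particular $b\to b_0$, $t\to t_0$, and
$$\rho(F)=\rho_0+\frac{Kt_0}{b_0}\mathcal D_S''(0)+o(1).$$
For small $\omega$, this is below $\rho^*$ at $K=0$ and above $\rho^*$ at $K=b_0/t_0$. Since $\rho(F)$ is continuous in $K$, we can choose $K=K_\omega$ with $\rho(F)=\rho^*$. Then $K_\omega\to K^*$, where
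$$\frac{K^*t_0}{b_0}=\frac{\rho^*-\rho_0}{\mathcal D_S''(0)}\le1-\frac{\rho_0}{\rho^*}.$$

**Deviations.** A seller who deviates to $t+x$ earns $\pi(x)=(t+x)\mathcal D(x)$, and $\pi'(0)=0$. By (5) and (6), uniformly in $|x|\le x_0$,
$$\pi''(x)\le2\mathcal D_0'(x)+(t_0+x)\big(\mathcal D_0''(x)+2K^*\big)+o(1).$$
Apart from the $o(1)$, the right side is continuous in $x$ and does not depend on $\omega$. At $x=0$ it is at most
$$b_0\left(-2+\rho_0+2-\frac{2\rho_0}{\rho^*}\right)=b_0\rho_0\left(1-\frac2{\rho^*}\right)<0.$$
So there is a fixed $r>0$ with $\pi''<0$ on $[-r,r]$ for all small $\omega$.

Under $F_0$, prices in $[0,2]$ at distance at least $r/2$ from $t_0$ earn less than $t_0/m$ by a fixed margin. We have $|\mathcal D-\mathcal D_0|\le m\mu$ everywhere, and $t\to t_0$. Hence deviations with $|x|\ge r$ are strictly worse for small $\omega$, and $t\mathbf 1$ is sharp. Finally, $F$ is within $\mu\to0$ of $F_0$ in total variation. ∎

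### Proof of Lemma 4

**The ripple.** Put $a_1^*=0$ and $a_j^*=m+j$ for $2\le j\le m$. Take a nonzero $C^\infty$ function $\eta$ supported in $[0,\frac12]$, and define
$$g(y)=\sum_{j=2}^m\Big(\eta(y-10mj)+\eta'(y-10mj-a_j^*)\Big),\qquad A(d)=\int g'(y)\,g'(y+d)\,dy.$$
The function $A$ is smooth and even. Bumps belonging to different $j$ start at least $8m$ apart. So for $\frac12<d<7m$,
$$A(d)=\sum_{j=2}^mB(d-a_j^*),\qquad\text{where }B(e)=\int\eta'(y)\,\eta''(y+e)\,dy.$$
The function $B$ vanishes outside $[-\frac12,\frac12]$. Also $B(0)=0$ and $B'(0)=-k$, where $k=\int(\eta'')^2>0$. For distinct $i,j\ge2$, the gap $|a_j^*-a_i^*|$ lies in $[1,m-2]$. Therefore
$$\begin{aligned}&A(a_j^*)=0,\quad A'(a_j^*)=-k&&(j\ge2),\\&A(a_j^*-a_i^*)=A'(a_j^*-a_i^*)=0&&(i,j\ge2,\ i\ne j).\end{aligned}\tag{7}$$

Fix $u$ with $f(u)>0$, so that also $F(u)>0$. Let $h=\varepsilon^{5/4}$ and
$$F_\varepsilon(v)=F(v)+h\,g\!\left(\frac{v-u}\varepsilon\right).$$
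The density changes by $O(\varepsilon^{1/4})$, and only within $O(\varepsilon)$ of $u$. So $F_\varepsilon$ is a smooth distribution for small $\varepsilon$, and $F_\varepsilon\to F$ in total variation.

**Expanding the demand.** Fix $i$ and expand (1) as $D_i^{F_\varepsilon}=\sum_{T\subseteq[m]}I_T$. Here $I_T$ uses the ripple in the factors indexed by $T$, and $F$ or $f$ in the others. Thus $I_\emptyset=D_i^F$. We bound the $\mathbf p$-derivatives of order $r\in\{0,1,2\}$ of the other terms, uniformly in $\mathbf p$.

1. *$T=\{j\}$.* If $j=i$, first integrate by parts to replace $g'$ by $g$. Then substitute $z=u+\varepsilon y-p_j$. The term becomes $h\varepsilon\int g(y)Q(y,\mathbf p)\,dy$, where $Q$ is built from translates of $F$ and $f$ and has bounded $\mathbf p$-derivatives. The derivatives of $I_T$ are therefore $O(h\varepsilon)$.

2. *$T=\{i,j\}$ with $j\ne i$.* Substituting $z=u+\varepsilon y-p_i$ gives
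$$I_T=h^2\int g'(y)\,g\!\left(y+\frac{p_j-p_i}\varepsilon\right)\prod_{l\ne i,j}F(u+\varepsilon y+p_l-p_i)\,dy.\tag{8}$$
The derivatives of order $r$ are $O(h^2\varepsilon^{-r})$.

3. *All other $T$.* Either $i\notin T$ and $|T|\ge2$, or $i\in T$ and $|T|\ge3$. The integrand is $O(h^2)$ in the first case and $O(h^3/\varepsilon)=O(h^2)$ in the second. It is supported on an interval of length $O(\varepsilon)$, and each differentiation costs a factor $O(1/\varepsilon)$. The derivatives of order $r$ are $O(h^2\varepsilon^{1-r})$.

All these bounds are $O(\varepsilon^{1/2})$. Hence $R^{F_\varepsilon}\to R^F$ in $C^2$ on $[0,2]^m$.

**Rescaling the first-order conditions.** Let $\sigma\in\mathbb R$, and let $\mathbf a\in\mathbb R^m$ have $a_1=0$ and mean $\bar a$. Put
$$\mathbf p(\mathbf a,\sigma)=(t+\varepsilon^{3/2}\sigma)\mathbf 1+\varepsilon(\mathbf a-\bar a\mathbf 1),\qquad\Psi^\varepsilon(\mathbf a,\sigma)=\varepsilon^{-3/2}\,\Phi^{F_\varepsilon}(\mathbf p(\mathbf a,\sigma)).$$
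The map $(a_2,\dots,a_m,\sigma)\mapsto\mathbf p$ is an affine bijection of $\mathbb R^m$ with derivative $O(\varepsilon)$. We claim that, in $C^1$ on bounded sets,
$$\Psi_i^\varepsilon(\mathbf a,\sigma)\to\Psi_i(\mathbf a,\sigma):=-b\sigma-tF(u)^{m-2}\sum_{j\ne i}A(a_j-a_i).\tag{9}$$
Each $T$ contributes $\varepsilon^{-3/2}(I_T+p_i\,\partial I_T/\partial p_i)$ to $\Psi_i^\varepsilon$. The following estimates for these contributions are in the $C^1$ norm in $(\mathbf a,\sigma)$.

- For $T=\emptyset$, use (3). Its remainder is $O(\varepsilon^2)$ and has $\mathbf p$-gradient $O(\varepsilon)$. The contribution is $-b\sigma+O(\varepsilon^{1/2})$.
- Terms of type 1 contribute $O(h\varepsilon\cdot\varepsilon^{-3/2})=O(\varepsilon^{3/4})$.
- Terms of type 3 contribute $O(h^2\varepsilon^{-3/2})=O(\varepsilon)$.
- For type 2, differentiate (8), using $h^2/\varepsilon=\varepsilon^{3/2}$ and $(p_j-p_i)/\varepsilon=a_j-a_i$. The contribution is
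$$-p_i\int g'(y)\,g'(y+a_j-a_i)\prod_{l\ne i,j}F\big(u+\varepsilon(y+a_l-a_i)\big)\,dy+O(\varepsilon),$$
which equals $-tF(u)^{m-2}A(a_j-a_i)+O(\varepsilon)$.

This proves (9).

**Solving the first-order conditions.** By (7), $\Psi(\mathbf a^*,0)=0$. With $\Lambda=ktF(u)^{m-2}>0$, the differential at this point is
$$d\Psi_i=-b\,d\sigma+\Lambda\,da_i\quad(i\ge2),\qquad d\Psi_1=-b\,d\sigma+\Lambda\sum_{j\ge2}da_j.$$
A vector in its kernel has $\Lambda\,da_i=b\,d\sigma$ for all $i\ge2$, and hence $(m-2)b\,d\sigma=0$. Since $m\ge3$, the kernel is trivial.

By the Fact, for small $\varepsilon$ the map $\Psi^\varepsilon$ has a zero $(\mathbf a^\varepsilon,\sigma^\varepsilon)\to(\mathbf a^*,0)$ with invertible Jacobian. The profile $\mathbf p^\varepsilon=\mathbf p(\mathbf a^\varepsilon,\sigma^\varepsilon)$ is then a zero of $\Phi^{F_\varepsilon}$ with invertible Jacobian. Its prices are distinct because the $a_j^*$ are, and $\mathbf p^\varepsilon\to t\mathbf 1$. By Lemma 2(a) it is a sharp equilibrium, and so it is regular. ∎

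### Proof of Lemma 5

Let $D^n$ and $R^n$ be the demands and revenues in the market $(F_n,c_n)$, under either presentation. We verify the hypotheses of Lemma 2.

For each $y<V+1$, the expectation of $(v-y)^+$ under $F_n$ tends to a positive limit. Since $c_n\to0$, we get $\theta_n\to V+1$, and hence $q_n\to0$. Next, writing (1) as
$$D_i^{F_n}(\mathbf p)=\int f_n(y)\prod_{l\ne i}F_n(y-p_i+p_l)\,dy$$
shows that $D^{F_n}\to D^F$ in $C^2$.

**Uniform convergence.** If no value exceeds $\theta_n$, then $w_j=v_j$ for all $j$. So $|D_i^n-D_i^{F_n}|\le mq_n$ on $[0,2]^m$.

**Local $C^2$ convergence.** Fix a neighborhood of $\mathbf p^*$ on which the prices keep their order and stay a fixed distance apart. On it, the set $N$ of non-prominent sellers is constant, and ties among the $\kappa_j$ have probability zero. Take $n$ so large that all price gaps exceed $V+1-\theta_n$.

For $j\in N$, the law of $w_j$ is the law of $v_j$ plus a signed measure $\nu_n$. This measure is supported on $[\theta_n,V+1]$, has total mass $0$, and has total variation norm $2q_n$. The demand $D_i^n$ is the integral of the indicator that $i$ wins against the product of the laws of the $w_j$. Expand this product.

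Suppose a term uses $\nu_n$ for two sellers $j,l$, with $p_j<p_l$. Then $w_j-p_j>w_l-p_l$ throughout its support, so the winner does not depend on $w_l$. Integrating over $w_l$ shows that the term is zero. Therefore
$$D_i^n(\mathbf p)=D_i^{F_n}(\mathbf p)+\sum_{j\in N}\int P_{ij}(v,\mathbf p)\,d\nu_n(v),$$
where
$$P_{ii}=\prod_{l\ne i}F_n(v-p_i+p_l),\qquad P_{ij}=\int_{v-p_j+p_i}^\infty f_n(y)\prod_{l\ne i,j}F_n(y-p_i+p_l)\,dy\quad(j\ne i).$$
These functions have uniformly bounded $\mathbf p$-derivatives up to order two, because $f_n$ is bounded in $C^1$. So $D_i^n-D_i^{F_n}$ is $O(q_n)$ in $C^2$ on the neighborhood.

Lemma 2(b) now gives regular equilibria of $R^n$ converging to $\mathbf p^*$. Their revenues are positive, and a deviation above $2$ sells nothing. They are therefore strict pure equilibria. ∎

### Proof of Proposition 1

We use units in which values lie in $[2,72.5]$. Dividing all values, prices and costs by $70.5$ gives $V=4/141$.

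With probability $0.95$ a value is *low*, uniform on $[2,3]$. With probability $0.05$ it is *high*, uniform on $[36,72.5]$. Take any $\theta\in[37,67]$. The corresponding costs $c=0.05(72.5-\theta)^2/73$ are non-degenerate and include the interval $[0.03,0.86]$. We show that $(p_1,p_2)=(2,36)$ is an equilibrium.

**Seller 2.** A price above $\theta$ sells nothing. The other prices fall into three ranges.

- At $p\in[33,\theta]$, a sale almost surely requires $v_1$ low, $v_2$ high and $v_2-p\ge v_1-2$. The revenue is at most $0.0475\,p(72-p)/36.5$. This bound is maximized at $p=36$, where it holds with equality. So $D_2=0.0475\cdot\frac{72}{73}$ and $R_2>1.68$.
- At $p\in[3,33]$, a sale requires $v_2$ high. The revenue is at most $0.05\cdot33=1.65$.
- At $p\le3$, a sale requires either $v_2$ high, or both values low with $v_2-v_1\ge p-2$. Given two low values, the last event has probability $\psi(p)\le\min\{1,\max\{\frac12,\frac52-p\}\}$. Hence $p\psi(p)\le1.5$, and the revenue is at most $0.15+1.5=1.65$.

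**Seller 1.** At $(2,36)$ the buyer almost surely buys, so $D_1=1-D_2>0.95$ and $R_1>1.9$.

- The price $2-x$ gains sales only when $v_2$ is high and $v_1$ is low and lies in an interval of length $x$ determined by $v_2$. The revenue is at most $(2-x)(D_1+0.05x)\le2D_1$.
- The price $2+x$, with $0\le x\le1$, loses the sales where both values are low and $v_1<2+x$. The revenue is at most $(2+x)(D_1-0.95^2x)\le2D_1$.
- A price $p\ge3$ earns at most $p(1-F(p))\le0.05\cdot36.25^2/36.5<1.81$. ∎

## B Omitted Proofs from Section 4

### Proof of Lemma 6

Choose $p>0$ so small that $F(\theta-p)>0$, which also gives $\theta-p>0$. A seller who posts $p$ sells whenever their value is at least $\theta$ and all other values are below $\theta-p$. This has probability $qF(\theta-p)^{m-1}>0$. So every equilibrium revenue is positive, which forces $0<p_i\le\theta$.

For any $p>0$, a price slightly below $p$ sells whenever $w_i-p\ge M_i$. Taking limits gives (4). A sale at $p_i$ requires $\kappa_i\ge M_i$, so equality holds at $p_i$. Thus seller $i$ almost surely sells whenever $\kappa_i\ge M_i$.

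Suppose $p_i=p_j$ with $i\ne j$. Since $D_i>0$, with positive probability all $l\ne i,j$ have $\kappa_l\le\theta-p_i$. Independently, $w_i=w_j=\theta$ with probability $q^2>0$. On the intersection of these events both $i$ and $j$ would sell, a contradiction. ∎

### Proof of Theorem 2

Suppose $p_1<\dots<p_m$ is an equilibrium. Put $\tau=\theta-p_2\ge0$ and $O=\max(0,\kappa_3,\dots,\kappa_m)$, so that $O\le\tau$. Let $H$ be the distribution function of $O$. Let $w,w'$ be independent copies of $\min(v,\theta)$, independent of $O$. For $k,l\in\{1,2\}$, define
$$d_{kl}=\Pr[w-p_k\ge\max(w'-p_l,O)].$$
By Lemma 6, $D_1=d_{12}>0$ and $D_2=d_{21}>0$. Inequality (4) gives $p_1d_{12}\ge p_2d_{22}$ and $p_2d_{21}\ge p_1d_{11}$. Hence
$$d_{12}d_{21}\ge d_{11}d_{22}.\tag{10}$$
We prove the opposite strict inequality.

Let $\alpha=F(\theta)$ and $\beta=F(\tau+p_1)$. Then $0<\beta\le\alpha<1$, where $\beta>0$ because $D_2>0$. Write $f_k(z)=f(z+p_k)$ and
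$$W_1(z)=\begin{cases}F(z+p_1)H(z),&z<\tau,\\ \beta/\alpha,&z\ge\tau,\end{cases}\qquad W_2(z)=\begin{cases}F(z+p_2)H(z),&z<\tau,\\1,&z\ge\tau.\end{cases}$$
Conditioning on $z=v-p_k$, where $w=\min(v,\theta)$, gives
$$d_{12}=\int f_1W_2,\qquad d_{22}=\int f_2W_2,$$
$$d_{21}=\int_{z<\tau}f_2W_1+\beta(1-\alpha),\qquad d_{11}=\int_{z<\tau}f_1W_1+\frac{\alpha^2-\beta^2}2+(1-\alpha).$$
Since $\int_{z\ge\tau}f_2=1-\alpha$ and $\int_{z\ge\tau}f_1=1-\beta$, we obtain
$$\int f_2W_1-d_{21}=\frac{\beta(1-\alpha)^2}\alpha>0,\tag{11}$$
$$d_{11}-\int f_1W_1=\frac{(\alpha-\beta)(1-\alpha)^2}\alpha+(\alpha-\beta)^2\left(\frac1\alpha-\frac12\right)\ge0.\tag{12}$$

The constant $\beta/\alpha$ was chosen so that $W_1=\varphi W_2$, where
$$\varphi(z)=\frac{F(\min(z,\tau)+p_1)}{F(\min(z,\tau)+p_2)},$$
with $0/0$ read as $0$. The function $\varphi$ is nondecreasing because the distribution function $F$ is log-concave. Log-concavity of $f$ gives $f_1(z')f_2(z)\ge f_1(z)f_2(z')$ for $z<z'$. The classical symmetrization identity now yields
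$$\begin{aligned}&\int f_1W_1\int f_2W_2-\int f_2W_1\int f_1W_2\\&\quad=\iint_{z<z'}\big(\varphi(z')-\varphi(z)\big)\big(f_1(z')f_2(z)-f_1(z)f_2(z')\big)W_2(z)W_2(z')\,dz\,dz'\ \ge\ 0.\end{aligned}$$
Combining this with (11) and (12),
$$d_{11}d_{22}\ge d_{22}\int f_1W_1\ge d_{12}\int f_2W_1>d_{12}d_{21},$$
which contradicts (10). ∎

### Proof of Theorem 3

Let $p_1<\dots<p_m$ be an equilibrium. Fix $i<m$, let $O=\max(0,\max_{l\ne i,i+1}\kappa_l)$, and put
$$P=\Pr[O\le\theta-p_{i+1}],\qquad X=\Pr[w_{i+1}>w_i,\ w_{i+1}-p_{i+1}\ge O].$$
Since $p_i<p_{i+1}$, we have $D_{i+1}\le X$. Also $X\le\frac{1-q^2}2P$, because $\Pr[w_{i+1}>w_i]=\frac{1-q^2}2$ and $O$ is independent of $(w_i,w_{i+1})$.

Apply (4) to seller $i$ at the price $p_{i+1}$. By symmetry between $w_i$ and $w_{i+1}$, the probability in (4) is $X+q^2P$. The second term comes from the tie $w_i=w_{i+1}=\theta$. Therefore
$$R_i\ge p_{i+1}(X+q^2P)\ge\frac{1+q^2}{1-q^2}\,p_{i+1}X\ge e^{2q^2}R_{i+1}.$$

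Next let $O'=\max(0,\kappa_2,\dots,\kappa_{m-1})$, and apply (4) to seller $m$ at the price $p_1$. By symmetry between $w_1$ and $w_m$,
$$R_m\ge p_1\Pr[w_m\ge w_1,\ w_m-p_1\ge O']\ge\frac{p_1}2\Pr[\max(w_1,w_m)-p_1\ge O']\ge\frac{R_1}2.$$
Revenues are positive, so these inequalities give $e^{2q^2(m-1)}\le2$, which is the bound on $q$. Finally, $c=\mathbf E[(v-\theta)^+]\le q(V+1-\theta)\le q$. ∎
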